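# Five Subtangents per Node Preserve Second-Order Branch-and-Bound Complexity without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract:** Deterministic global solvers often replace convex relaxations by linear programs built from a few subtangents. This is known to preserve second-order pointwise convergence when the relaxed functions have Lipschitz gradients. Here it is assumed only that the objective and constraints have convex relaxations with second-order pointwise convergence, which admits norms and maxima. A bounded number of subtangents then need not converge pointwise at second order. Nevertheless, a rule is presented that uses five linearization points per node of a bisection tree, in any dimension, and stores a bounded number of cuts. It satisfies the standard node bound for the nonlinear relaxations, up to constants that depend on the dimension and the problem but not on the tolerance $\epsilon$. The rule passes information from parent to child and evaluates relaxations on slightly enlarged boxes. With a Lipschitz objective, finitely many minimizers and quadratic growth, $O(\log(1/\epsilon))$ subtangents certify a known optimal value without any constraint qualification, and this order is optimal. In contrast, every rule that chooses a bounded number of points without using evaluations from other nodes needs nearly $\epsilon^{-(n-1)/2}$ nodes on some strongly convex problems in $n\ge2$ variables.

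**Keywords:** deterministic global optimization; cluster effect; nonsmooth optimization; subgradients; cutting planes

## 1. Introduction

Nonsmooth terms are common in engineering optimization. Robust parameter estimation minimizes a norm of the residuals, worst-case design bounds a maximum over uncertain parameters, and stability requirements bound the largest eigenvalue of a symmetric matrix. When the underlying models are nonconvex, global optimality is usually established by branch-and-bound [1], with lower bounds supplied by convex relaxations [2,3]. If these tighten too slowly, then the number of boxes near a minimizer grows as a power of $1/\epsilon$. This is the cluster effect [4–6], and its usual remedy is second-order pointwise convergence of the relaxations [7].

Many solvers do not minimize the nonlinear relaxations directly. They select a few linearization points at each node and solve a linear program (LP) formed from the resulting subtangents [8,9]. Building on a result of Khan [10], Cao, Song and Khan [11] showed that this preserves second-order pointwise convergence when the original functions have Lipschitz gradients. For constrained nonlinear programs (NLPs), they imposed further regularity conditions on every feasible subdomain. They suggested linearizing at the midpoint and, absent prior knowledge, at a Latin hypercube sample.

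Their work leaves open whether a bounded number of subtangents per node can replace *every* second-order relaxation scheme. Pointwise convergence cannot settle this question, because it already fails for the Euclidean norm. This article shows that the answer is yes for the size of the search tree, provided that the points are chosen using inherited information.

There are three contributions, all for bisection trees and exact arithmetic.

First, a linearization rule is constructed for any NLP whose functions have second-order convex relaxations. It evaluates these relaxations on boxes at most twice as wide as the current node. With five points per node, its LPs discard boxes within a bounded number of levels of slightly loosened nonlinear relaxations. With a larger budget, still independent of the box width, they do so without delay (Theorem 2).

Second, the familiar node bounds for second-order relaxations are recovered. These are $O(\epsilon^{-n/2})$ in general, with feasibility tolerance $\epsilon$, and $O(\log(1/\epsilon))$ for finitely many minimizers with quadratic growth. If an exact penalty parameter exists, then neither it nor the optimal value needs to be known (Theorem 3).

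Third, the use of earlier information is shown to be necessary. Any bounded-budget rule that chooses its points afresh at each node suffers polynomial clustering on some strongly convex problems, even if its LPs retain all ancestral cuts (Theorem 4). This includes midpoint and Latin hypercube sampling.

Section 2 collects the required definitions, and Section 3 proves the results. Section 4 relates them to earlier methods, and Section 5 discusses implementation and examples.

## 2. Background

Distances are measured in the norm $\|\cdot\|_\infty$, and $\operatorname{wid}W$ is the longest side of an interval (box) $W$. After rescaling, the domain is $Q=[0,1]^n$. The NLP considered is

$$v^*:=\min_{z\in Q}\ f(z)\quad\text{s.t.}\quad g_i(z)\le0,\quad i=1,\dots,m. \tag{1}$$

An equality constraint is written as two inequalities. Constants in $O(\cdot)$ may depend on $n$, on the problem and on the parameters of the method, but not on $\epsilon\in(0,\tfrac12]$.

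### 2.1. Second-Order Relaxation Schemes

The following is the notion of second-order pointwise convergence of Bompadre and Mitsos [7].

**Assumption 1.** The functions in (1) are continuous. There is $\tau\ge0$ such that, for each $h\in\{f,g_1,\dots,g_m\}$ and each interval $W\subset Q$, a convex function $h_W$ is available with
$$h-\tau(\operatorname{wid}W)^2\le h_W\le h\quad\text{on }W.$$

Applying this to the smallest interval containing two points gives

$$h\left(\tfrac{x+y}{2}\right)\le\tfrac12h(x)+\tfrac12h(y)+\tau\|x-y\|_\infty^2. \tag{2}$$

Hence $h+4\tau\|\cdot\|_2^2$ is convex, so $h$ is *weakly convex*. Conversely, the $\alpha$BB formula [3] provides a second-order scheme for every continuous weakly convex function. This class contains every Lipschitz convex function of a map with Lipschitz Jacobian [12]. It excludes concave kinks such as $-|z|$.

### 2.2. Branch-and-Bound and Node Counts

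Boxes are bisected in the coordinates $1,\dots,n$ cyclically. A node at depth $d$ has *level* $j=\lfloor d/n\rfloor$ and width $2^{-j}$. Thus each level of a branch has $n$ nodes, the first of which is a dyadic cube.

Given a *cutoff* $u$, a node may be fathomed once it is shown to contain no feasible point with $f\le u$. Define

$$V_u(z):=\max\{f(z)-u,\ g_1(z),\dots,g_m(z)\},$$

and let $N_j(u,B)$ be the number of dyadic cubes of width $2^{-j}$ that meet $\{z\in Q:V_u(z)\le B4^{-j}\}$.

If the nonlinear relaxations are minimized exactly, then at most $N_j(u,\tau)$ cubes of level $j$ survive. Estimates of this kind underlie the analyses in [4–6]. The bound is attained when the functions are convex and $h_W=h-\tau(\operatorname{wid}W)^2$, so it cannot be improved under Assumption 1 alone.

### 2.3. Subtangents and Centroids

A *subtangent* of a convex function $\phi$ at $\zeta$ is an affine underestimator $\ell$ with $\ell(\zeta)=\phi(\zeta)$. One exists at each interior point of the domain. The following classical result will also be used.

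**Theorem 1** (from Grünbaum [13]). *A closed half-space that contains the centroid of a convex body contains at least a fraction $1/e$ of its volume.*

## 3. New Convergence Results

### 3.1. Subtangents of Nonsmooth Relaxations

Under Assumption 1 alone, the pointwise inheritance result of [11] fails.

**Example 1.** Let $h(z)=\|z-z^0\|_2$ on a square of width $w$ centered at $z^0$, and consider the maximum of any $K$ affine underestimators. Among $K+1$ equally spaced points on the inscribed circle, two share a maximizing affine function. At their midpoint, this function is at most $\frac w2\cos\frac{\pi}{K+1}$. The error at one of the two points is therefore at least $\frac w2\left(1-\cos\frac\pi{K+1}\right)$, which is of first order in $w$.

A one-sided property does survive: a subtangent taken at a central point remains nearly valid far outside its own box. Fix $\eta\in\{\frac14,\frac18,\frac1{16},\dots\}$. For a node $W$ of width $w$, define

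$$W^+:=\{z\in Q:\operatorname{dist}(z,W)\le\eta w\},\qquad W^{++}:=\{z\in Q:\operatorname{dist}(z,W)\le2\eta w\}.$$

Both are intervals of width at most $2w$, and both shrink along each branch.

**Lemma 1.** *Suppose that Assumption 1 holds. Let $\ell$ be a subtangent of $h_{W^{++}}$ at $\zeta\in W^+$, and let $R\in\{w,2w,4w,\dots\}$. Then each $y\in Q$ with $\|y-\zeta\|_\infty\le2R$ satisfies*
$$\ell(y)\le h(y)+12\tau R^2/\eta.$$

**Proof.** For integers $s\ge0$, set $y_s:=\zeta+2^{-s}(y-\zeta)$ and $E_s:=2^s(h(y_s)-h(\zeta))$. Applying (2) to $\zeta$ and $y_s$ gives $E_{s+1}\le E_s+8\tau R^22^{-s}$. Hence
$$E_s\le h(y)-h(\zeta)+16\tau R^2.$$

Choose $s$ with $2^s=2R/(\eta w)$, so that $y_s\in W^{++}$. Then $\ell(y_s)\le h(y_s)$ and $\ell(\zeta)\ge h(\zeta)-4\tau w^2$, which give
$$\ell(y)-\ell(\zeta)=2^s\big(\ell(y_s)-\ell(\zeta)\big)\le E_s+8\tau Rw/\eta.$$
The claim follows from $\ell(\zeta)\le h(\zeta)$, $w\le R$ and $16\le4/\eta$. $\square$

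### 3.2. Choosing Linearization Points

Fix any $\sigma>0$ and a budget $k$. Each node inherits from its parent a list of subtangents, called *cuts*, and a list $Y$ of points, called *witnesses*. Both lists are empty at the root.

Let $L(z)$ be the largest of the values $\ell(z)-u$ for stored objective cuts and $\ell(z)$ for stored constraint cuts, with $L=-\infty$ if there are no cuts. At a node $W$ of width $w$, define

$$P:=\{z\in W^+:L(z)\le\sigma w^2\}. \tag{3}$$

This polytope is updated whenever the cuts change.

**Definition 1.** The *linearization rule* processes a node $W$ as follows.

1. If $W$ is the first node of a level, empty $Y$.
2. Repeat the following at most $k$ times, as long as $|Y|\le n$ and $P$ has nonempty interior.
   - **(a)** Let $c$ be the centroid of $P$. If $Y$ is empty, set $\zeta:=c$. If $Y=(y_0,\dots,y_{i-1})$, choose $\nu_i\ne0$ orthogonal to all differences $y_l-y_0$, and let $\zeta$ maximize $|\langle\nu_i,z-y_0\rangle|$ over $z\in c+\frac1{10n}(P-c)$.
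   - **(b)** Test the inequalities
   $$f_{W^{++}}(\zeta)-u\le\sigma w^2,\qquad g_{l,W^{++}}(\zeta)\le\sigma w^2\quad(l=1,\dots,m). \tag{4}$$
   If all hold, append $\zeta$ to $Y$ and record the direction used, if any. Otherwise, store a subtangent at $\zeta$ of one relaxation that fails the test.
   - **(c)** If now $|Y|=n+1$, a *completion* occurs. Delete all but at most $2n^2$ cuts, without changing the maximum or minimum of any $\langle\nu_i,\cdot\rangle$ on $P$.
3. Fathom $W$ if no $z\in W$ has $L(z)\le0$. Otherwise, bisect $W$.

Step 2(c) is possible because each of the $2n$ LPs involved has an optimal dual solution supported on at most $n$ constraints. The point $\zeta$ is interior to $P$, so the required subtangents exist. Step 3 is the usual test that the subtangent LP is infeasible or has value above $u$. It is valid because every stored cut underestimates its function on $W$.

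For use in Theorem 3, the cutoff may vary slightly, subject to the following standing condition.

**(C)** Along each branch, the cutoff never increases, and after a node of level $j$ it decreases by at most $\sigma4^{-j}$ in total.

A constant cutoff satisfies (C). Under (C), the polytope $P$ can only shrink along a branch, except when cuts are deleted at a completion. The next two lemmas show that each outcome of test (4) makes progress.

**Lemma 2.** *Each new cut multiplies $\operatorname{vol}P$ by at most $e^{-2/5}$.*

**Proof.** With $\theta=1/(10n)$, write $\zeta=(1-\theta)c+\theta z$ for some $z\in P$. Then $\zeta$ is the centroid of $P':=(1-\theta)P+\theta z\subset P$, and $\operatorname{vol}P'\ge0.9\operatorname{vol}P$. The new cut $\ell$ removes every point at which $\ell\ge\ell(\zeta)$. By Theorem 1, it removes at least $\operatorname{vol}P'/e$. Finally, $1-0.9/e<e^{-2/5}$. $\square$

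**Lemma 3.** *Immediately after a completion, the simplex $S:=\operatorname{conv}Y$ has positive volume, and*
$$\operatorname{vol}P\le(20n^2)^n\operatorname{vol}S.$$

**Proof.** Let $b_i$ be the length of the range of $\langle\nu_i,\cdot\rangle$ on $P$ at the time when $y_i$ was chosen. Step 2(a) gives
$$|\langle\nu_i,y_i-y_0\rangle|\ge b_i/(20n)>0.$$
This range has not grown since then, even in Step 2(c).

Let $F$ be the matrix with rows $\nu_i$, and let $G$ be the matrix with columns $y_i-y_0$. The product $FG$ is triangular with the nonzero diagonal entries above, so both matrices are invertible. Therefore
$$\operatorname{vol}P\le\frac{\prod_ib_i}{|\det F|}\le(20n)^n|\det G|=(20n)^n\,n!\operatorname{vol}S.$$
The claim follows from $n!\le n^n$. $\square$

### 3.3. Inheritance without Smoothness

Let $\Gamma\ge0$ bound $V_u$ from above on $Q$ for all cutoffs used, and set

$$A:=\frac{2\sigma+\Gamma+13\tau}{\sigma\eta},\qquad B:=2\sigma+4\tau.$$

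These constants appear only in the analysis. The main estimate shows that a surviving node must retain a scaled copy of the most recent witness simplex, which limits the number of cuts since that simplex was found.

**Lemma 4.** *Suppose that Assumption 1 and (C) hold, and that a node $W$ of level $J$ is not fathomed. Let $j$ be the level of the last completion on the branch up to and including $W$, and let $K$ be the number of cuts added since then. If there has been no completion, let $j=0$ and count all cuts. Then*

$$\tfrac25K\le n\ln\left(20n^2A\,4^{J-j}\right). \tag{5}$$

*Moreover, $P$ has had nonempty interior throughout this period.*

**Proof.** Let $R=2^{-j}$, and let $C$ be the cube of level $j$ on the branch. Let $S$ be the simplex of the last completion, or $S=Q$ if there is none. Below, $L$, $P$ and $u$ refer to the end of the processing of $W$. We first show that

$$L\le A\sigma R^2\quad\text{on }S. \tag{6}$$

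If there has been no completion, then Lemma 1 with $R=1$ gives $L\le\Gamma+12\tau/\eta$ on $Q$, which implies (6).

Otherwise, let $y$ be a vertex of $S$. It was accepted as a witness at level $j$, so $y\in C^+$. By (4), Assumption 1 and (C), we have $V_u(y)\le BR^2$. A cut created before level $j$ underestimates its function on all of $C^+$. A cut created at level $j$ or later has its linearization point in $C^+$, so Lemma 1 applies to it at $y$. Hence
$$L(y)\le V_u(y)+12\tau R^2/\eta\le A\sigma R^2,$$
and (6) follows by convexity of $L$.

Since $W$ is not fathomed, some $z\in W$ has $L(z)\le0$. Set $\lambda:=4^{j-J}/A$ and consider
$$S':=z+\lambda(S-z)\subset Q.$$
Each point of $S'$ is within $2\lambda R\le\eta2^{-J}$ of $z$, so $S'\subset W^+$. Convexity and (6) give $L\le\lambda A\sigma R^2=\sigma4^{-J}$ on $S'$. Thus $S'\subset P$. Since $P$ has only shrunk during the period considered, its interior was nonempty throughout.

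Lemmas 2 and 3, or Lemma 2 alone when there has been no completion, now give
$$\lambda^n\operatorname{vol}S\le\operatorname{vol}P\le e^{-2K/5}(20n^2)^n\operatorname{vol}S.$$
Taking logarithms yields (5). $\square$

**Theorem 2.** *Suppose that Assumption 1 and (C) hold.*

*(a) Let $k\ge5$, and define*
$$\Delta:=1+\left\lfloor\frac{\ln(80n^2A)}{\frac25(k-1)-\ln4}\right\rfloor.$$
*If a node of level $J\ge\Delta$ is not fathomed, then a witness was found on its branch at some level in $[J-\Delta,J]$. No node stores more than $2n^2+kn\Delta+k$ cuts.*

*(b) Suppose instead that $Y$ is emptied at every node and that $k>n+\frac52n\ln(80n^2A)$. Then every node that is not fathomed finds a witness itself. No node stores more than $2n^2+k$ cuts.*

**Proof.** (a) The number $\beta:=\frac25(k-1)-\ln4$ is positive because $\frac85>\ln4$. Consider an unfathomed node of level $J$. Each full level without a completion in the period covered by Lemma 4 performs all $kn$ iterations. At most $n$ of these produce witnesses, so at least $(k-1)n$ produce cuts.

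If there has been no completion, then $K\ge(k-1)nJ$. Inequality (5) gives $\beta J\le\ln(20n^2A)$, and so $J\le\Delta-1$.

Otherwise, $K\ge(k-1)n(J-j-1)$. Inequality (5) then gives $\beta(J-j-1)\le\ln(80n^2A)$, and so $J-j\le\Delta$. This proves the first claim.

No cuts are added during the remainder of a level after a completion. In both cases, therefore, $K\le kn\Delta$. An unfathomed node passes at most $2n^2+kn\Delta$ cuts to each child, which adds at most $k$.

(b) We show by induction on depth that every unfathomed node has a completion. An unfathomed node without one adds $K\ge k-n$ cuts. Either it is the root or its parent had a completion, so $J-j\le1$ in Lemma 4. Then (5) gives $k-n\le\frac52n\ln(80n^2A)$, a contradiction. The bound on stored cuts follows from Step 2(c). $\square$

A witness is a point that satisfies the nonlinear relaxations to within $\sigma w^2$. Part (b) thus says that the LP fathoms every node that the nonlinear relaxations on $W^{++}$ exclude by more than this margin. Both $\sigma$ and $\eta$ may be made arbitrarily small, at a logarithmic cost in $k$. In part (a), a budget of order $\log(nA)$ already gives $\Delta=1$.

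### 3.4. Node Counts for Constrained Problems

The rest of this section uses Definition 1 as stated.

**Corollary 1.** *Under Assumption 1, with $k\ge5$ and a constant cutoff $u$, the number of nodes is at most*
$$2^{n\Delta+1}\Big(1+6^n\sum_{j\ge0}N_j(u,B)\Big).$$

**Proof.** Fewer than $2^{n\Delta}$ nodes have level below $\Delta$. By Theorem 2(a), any other unfathomed node lies at most $\Delta$ levels below a cube $C$, of some level $j$, for which $C^+$ contains a point with $V_u\le B4^{-j}$. Such a cube touches one of the cubes counted by $N_j(u,B)$, so there are at most $3^nN_j(u,B)$ choices of $C$. Each accounts for fewer than $2^{n(\Delta+1)}$ nodes. The total number of nodes is one more than twice the number of unfathomed nodes. $\square$

This is the bound of Section 2.2, with different constants. It becomes logarithmic under a growth condition.

**Assumption 2.** The NLP (1) has a nonempty solution set $Z^*$, which can be covered by $O(\delta^{-d})$ cubes of width $\delta$ for each $\delta\in(0,1]$. For some $\gamma>0$,
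$$V_{v^*}(z)\ge\gamma\operatorname{dist}(z,Z^*)^2\quad\text{for all }z\in Q.$$

Finite solution sets correspond to $d=0$. This assumption involves neither derivatives nor multipliers.

**Corollary 2.** *Suppose that Assumption 1 holds, (1) is feasible, $k\ge5$, and the cutoff $u\ge v^*-1$ is constant.*

*(a) If $V_u\ge\epsilon$ on $Q$, then the method terminates after $O(\epsilon^{-n/2})$ nodes.*

*(b) If Assumption 2 also holds, then this bound improves to $O(\epsilon^{-d/2})$ for $d>0$, and to $O(\log(1/\epsilon))$ for $d=0$.*

*(c) If Assumption 2 holds with $d=0$ and $f$ is Lipschitz, then the method terminates after $O(\log(1/\epsilon))$ nodes for $u=v^*-\epsilon$.*

The condition in (a) says that every point violating the constraints by less than $\epsilon$ has objective value at least $u+\epsilon$. Part (c) uses no feasibility tolerance.

**Proof.** If $V_u\ge\epsilon$, then $N_j(u,B)=0$ whenever $B4^{-j}<\epsilon$. Summing $N_j\le2^{jn}$ proves (a).

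In (b), necessarily $u<v^*$, so $V_u\ge V_{v^*}$. Each counted cube therefore lies within $\sqrt{B/\gamma}\,2^{-j}$ of $Z^*$. Hence $N_j=O(2^{jd})$, and summation proves (b).

In (c), let $\Lambda>0$ be a Lipschitz constant of $f$, and put $r=\operatorname{dist}(z,Z^*)$. Then
$$V_u(z)\ge\max\{\epsilon-\Lambda r,\ \gamma r^2\}\ge\min\{\epsilon/2,\ \gamma\epsilon^2/(4\Lambda^2)\}.$$
Part (b) applies with the last quantity in place of $\epsilon$. $\square$

Concave kinks away from the minimizers may also be allowed.

**Proposition 1.** *Parts (b) and (c) of Corollary 2 remain valid if the relaxation error is $O(\operatorname{wid}W)$ on all intervals and is of second order only on intervals in a fixed neighborhood of $Z^*$.*

**Proof.** Repeat the proof of Lemma 1 with $R=1$ and the first-order error bound. The increments $E_{s+1}-E_s$ and the final error term are bounded above by constants. Hence $L\le O(J+1)$ on $Q$ at any node of level $J$.

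For an unfathomed node, the volume argument of Lemma 4 then applies with $\lambda$ of order $4^{-J}/(J+1)$. It gives
$$\tfrac85(J-j-1)\le J\ln4+O(\log(J+2)).$$
Thus $j\to\infty$ as $J\to\infty$, uniformly in $\epsilon$.

The witnesses at level $j$ satisfy $V_{v^*}\le O(2^{-j})$. By Assumption 2, the interval $C^{++}$ lies in the given neighborhood once $J$ exceeds a constant. The proof of Lemma 4 uses the second-order bound only on subintervals of $C^{++}$. The preceding counts therefore hold beyond a fixed level. $\square$

A known cutoff is customary in cluster analyses, but it can be dispensed with by also branching on the objective value. Let $t_0\le v^*$ be any lower bound, and modify the method as follows.

- Each node of level $j$ carries an interval $[t,u]$ of length $\sigma4^{-j}$, whose right endpoint is its cutoff.
- There is one root for each interval $[t_0+i\sigma,\ t_0+(i+1)\sigma]$, for $i=0,1,\dots$, created when needed.
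- A child that begins a new level is created in four copies, one for each quarter of its parent's interval.
- An open node with least $t$ is always processed next. The method stops when that node finds a witness $y$ with $V_t(y)\le\epsilon$.

**Theorem 3.** *Suppose that Assumption 1 holds, $k\ge5$, and (1) is feasible. Suppose that $f+\mu\max\{0,g_1,\dots,g_m\}\ge v^*$ on $Q$ for some $\mu\ge0$. Then, after $O(\epsilon^{-n/2})$ nodes, the modified method returns $y$ and $t$ with*
$$t\le v^*,\qquad f(y)\le t+\epsilon,\qquad g_i(y)\le\epsilon\quad\text{for all }i.$$
*Under Assumption 2, the bounds of Corollary 2(b) hold. The method uses none of $v^*$, $\tau$, $\mu$ or $\gamma$.*

**Proof.** Condition (C) holds by construction. A node whose box contains a minimizer and whose interval contains $v^*$ is never fathomed, and it has a child of the same kind. Thus open nodes never run out, and every processed node has $t\le v^*$. The stopping test then gives the stated inequalities.

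Only a bounded number of processed nodes have level below $\Delta$. Consider any other node that is bisected. By Theorem 2(a), a witness $y$ was found at a level $j$ at most $\Delta$ levels earlier, with some interval $[t,u]$. This witness did not stop the method, so
$$\epsilon<V_t(y)\le B4^{-j}.$$
In particular, $V_{v^*}(y)\le B4^{-j}$, which leaves at most $3^nN_j(v^*,B)$ choices for the ancestral cube of level $j$. The penalty inequality gives
$$v^*-(1+\mu)B4^{-j}\le t\le v^*,$$
which leaves at most $1+(1+\mu)B/\sigma$ choices for its interval.

Each pair of a cube and an interval occurs at most once, and has a bounded number of descendants within $\Delta$ levels. The number of processed nodes is therefore
$$O\Big(1+\sum_{j:\,B4^{-j}>\epsilon}N_j(v^*,B)\Big).$$
This sum is estimated as in Corollary 2. $\square$

### 3.5. Rules without Memory

**Definition 2.** A *memoryless rule with budget $k$* chooses at most $k$ linearization points in $Q$ at each node. Each point may depend on the node's box, on $\epsilon$, on independent random choices, and on the values and subgradients already obtained at that same node. The node's LP may contain all subtangents computed at the node and at its ancestors.

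This covers midpoints, Latin hypercube samples, and any cutting-plane method restarted at each node.

**Theorem 4.** *Fix integers $n\ge2$ and $q\ge4$. There is a random strongly convex function $f$ on $Q$, with a uniformly bounded Lipschitz constant and a specified subgradient at each point, such that $f(0)=0$ and $f(z)\ge\|z\|_2^2$. With the exact relaxations $f_W=f$ and the cutoff $-\epsilon$, the following hold.*

*(a) For every $k$ and $\epsilon$, every memoryless rule with budget $k$ has an expected node count of at least*
$$c_{n,q}\left(2^{-4qk}\,\epsilon^{-q/(2q+2)}\right)^{n-1},\qquad c_{n,q}>0.$$

*(b) Any method whose subtangents certify $f>-\epsilon$ on $Q$ with probability at least $\frac12$ needs a total budget of $\Omega(\log(1/\epsilon))$ evaluations.*

For fixed $k$, the exponent in (a) tends to $(n-1)/2$ as $q\to\infty$. A polylogarithmic node count requires $k=\Omega(\log(1/\epsilon))$. The minimizer and optimal value are the same for all these functions, so knowing them does not help. On the same functions, Definition 1 needs only $O(\log(1/\epsilon))$ nodes with $k=5$.

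**Proof.** *Step 1: the functions.* Let $\rho=2^{-q}$, and let $\omega_1,\omega_2,\dots$ be independent uniform signs. Define $c_r:=\frac12+\sum_{i=1}^r\omega_i\rho^i$ and $a:=\lim_r c_r$, so that $|a-c_r|\le\frac32\rho^{r+1}$. Set

$$H_r(z):=2^{-r}\left(|z_2-c_rz_1|-2\rho^{r+1}z_1\right),\qquad f(z):=\|z\|_2^2+\sup_{r\ge0}H_r(z).$$

Each $H_r$ is the maximum of two linear pieces with gradients of Euclidean norm at most $2$. Moreover, $H_r(z)\to0$ as $r\to\infty$. This gives the stated properties of $f$. The specified subgradient is $2z$ plus the gradient of the first piece attaining the supremum, in order of $r$ and then of sign. It is arbitrary if no piece attains the supremum.

The intervals $I_r:=[c_r-5\rho^{r+1},\,c_r+5\rho^{r+1}]$ are nested, and different choices of $\omega_1,\dots,\omega_r$ give disjoint intervals $I_r$. Define the *rank* $D(z)$ as the least $r$ with $z_2/z_1\notin I_r$. Take $D(z)=0$ if $z_1=0$, and $D(z)=\infty$ if there is no such $r$. On $Q$,

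$$H_{r+1}(z)-H_r(z)\le2^{-r-1}\left(5\rho^{r+1}z_1-|z_2-c_rz_1|\right).$$

Hence $H_r(z)$ is nonincreasing for $r\ge D(z)$. The piece returned at $z$ thus has index at most $D(z)$, and the evaluation is determined by $\omega_1,\dots,\omega_{D(z)}$.

*Step 2: an evaluation reveals few signs.* Condition on $\omega_1,\dots,\omega_i$ and on a procedure's own random choices. We claim that, for $k$ adaptive evaluations,

$$\Pr(\text{some evaluated point has rank}>r)\le3^k(2/3)^{r+1-i}. \tag{7}$$

After each evaluation at $z$, reveal all signs up to index $D(z)$. The event $D(z)\le s$ depends only on the first $s$ signs, so the unrevealed signs remain independent and uniform.

If $s$ signs are known, then the next ratio $z_2/z_1$ lies in $I_{s+l}$ with conditional probability at most $2^{-l}$. The number $X$ of newly revealed signs therefore satisfies $\Pr(X\ge l+1)\le2^{-l}$. Its conditional moment obeys
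$$\mathbb E\,(3/2)^X\le\sum_{l\ge1}(3/4)^l=3.$$
Multiplying over $k$ evaluations and applying Markov's inequality proves (7).

*Step 3: points of low rank give weak cuts.* We may assume that $\epsilon$ is small. Let $r\ge1$ be the largest integer with $(\rho/2)^{r+1}\ge(4n+2)\sqrt\epsilon$. Then

$$r=\Theta(\log(1/\epsilon)),\qquad\rho^{-r}=\Theta\big(\epsilon^{-q/(2q+2)}\big). \tag{8}$$

Fix $x_1,x_3,\dots,x_n\in[\sqrt\epsilon,2\sqrt\epsilon]$, and let $p:=(x_1,ax_1,x_3,\dots,x_n)$. For $i\le r$, we have $H_i(p)\le-(\rho/2)^{r+1}x_1$. Every subtangent $\ell$ returned at a point of rank at most $r$ therefore satisfies

$$\ell(p)\le\|p\|_2^2-(\rho/2)^{r+1}x_1\le4n\epsilon-(4n+2)\epsilon=-2\epsilon. \tag{9}$$

A certificate thus requires a point of rank above $r$. Equations (7), with $i=0$, and (8) prove (b).

*Step 4: many branches survive.* Let $b:=4k+b_0$, where the integer $b_0$ depends only on $n$ and $q$ and is chosen below. If $r<b$, then (a) is trivial by (8) for sufficiently small $c_{n,q}$. Otherwise, let $J$ be the largest integer with $2^{-J}\ge\sqrt\epsilon\,\rho^{r-b}$.

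Follow the branch containing $p$ down to the cube of level $J$, assigning points on a splitting plane to the upper child. For the analysis, run the rule at every box, whether or not the search reaches it.

For a level $j\le J$, let $i(j)$ be the least $i\ge0$ with $2^{-j}\ge\sqrt\epsilon\,\rho^i$. Then $i(j)\le r-b$. There are $O(r)$ levels with $i(j)=0$, and at most $q$ levels with any given positive value.

Given the first $i(j)$ signs, the coordinate $p_2$ lies in an interval of length at most $6\sqrt\epsilon\,\rho^{i(j)+1}<2^{-j-1}$. So there are at most two candidates for each of the $n$ nodes of level $j$ on the branch. Because the rule is memoryless, (7) applies to each candidate. The probability that some evaluation on the branch has rank above $r$ is thus at most

$$2n\,3^k\Big(O(r)(2/3)^{r+1}+q\sum_{i=1}^{r-b}(2/3)^{r+1-i}\Big)\le C_{n,q}\,3^k(3/4)^b.$$

Since $3(3/4)^4<1$, a suitable $b_0$ makes this at most $\frac12$. Outside this event, (9) shows that no node on the branch is fathomed.

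Finally, let $(x_1,x_3,\dots,x_n)$ range over a grid of spacing $2^{-J}$. This produces at least
$$(2^J\sqrt\epsilon)^{n-1}\ge(\rho^{b-r}/2)^{n-1}$$
distinct cubes of level $J$, each reached with probability at least $\frac12$. Together with (8), this proves (a). $\square$

## 4. Comparison with Established Relaxation Methods

The closest results are those of Khan [10] and of Cao, Song and Khan [11]. The margin between $W^+$ and $W^{++}$ plays the role of their central scaling. Their constrained result bounds the gap in optimal value on every feasible box. It assumes twice-continuous differentiability, linear independence of the active gradients, strict complementarity and a second-order condition. Theorem 2 does not bound that gap. It bounds the delay in fathoming, which is what the node count requires, and needs none of those conditions.

The cluster estimates in [4–6] take the convergence order of the bounding scheme as given. Rote [14] analyzes the number of tangents needed to approximate a fixed convex function. Linearization at LP solutions and at geometric designs is studied in [8,9]. To our knowledge, no earlier result obtains second-order node counts from a bounded number of subtangents per node under Assumption 1 alone.

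One may instead solve each Lipschitz relaxation from scratch to accuracy $w^2$, using $O(n\log(1/w))$ subtangents [15]. Theorem 4 shows that a memoryless rule cannot avoid a logarithmic budget without clustering, whereas Theorem 2 removes it. Fast convergence for nonsmooth problems is also known under additional structure, such as an active manifold [16] or piecewise smoothness [17]. Those methods do not certify global optimality of nonconvex programs.

Several ingredients are classical. Centroid cuts are due to Levin [18] and Newman [19]. The comparison with a scaled copy of a body, and the nested construction behind Theorem 4, follow ideas in Nemirovsky and Yudin [15]. Testing points near a center resembles shallow-cut rounding [20], and Lemma 3 adapts the successive-width volume estimate of Betke and Henk [21]. The new step is Lemma 4, which carries this geometry down a branch although the problem is nonconvex and its relaxations change at every node.

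## 5. Implementation Remarks and Examples

Each iteration of Step 2 requires one centroid, at most two LPs, and one evaluation of the relaxations. A completion requires $2n$ further LPs. Since the number of cuts is bounded, the number of arithmetic operations per node does not grow with depth.

Centroid computation is hard in variable dimension [22]. The proofs use centroids only through Lemma 2, so approximate centroids [23] are a natural substitute, possibly with a larger budget. The factor $2^{n\Delta}$ is very large when $k=5$, and larger budgets reduce it quickly. The rule has not been tested numerically.

**Example 2.** Clustering under midpoint linearization occurs for simple functions. On $[0,1]^2$, let
$$f(z)=z_1^2+|z_2-\tfrac13|^{3/2},$$
with exact relaxations. This function is convex and continuously differentiable. Every midpoint of a node of level at most $J$ satisfies $|z_2-\frac13|\ge2^{-J}/12$. Its subtangent, evaluated at $(x,\frac13)$, is therefore at most $x^2-\frac12(2^{-J}/12)^{3/2}$.

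Take the largest $J$ for which the subtracted term is at least $2\epsilon$. With cutoff $-\epsilon$, all nodes up to this level that meet $[0,\sqrt\epsilon]\times\{\frac13\}$ survive, even with inherited cuts. There are $\Omega(\epsilon^{-1/6})$ such nodes. By Corollary 2(c), the rule of Definition 1 needs $O(\log(1/\epsilon))$.

**Example 3.** Minimize $z_1$ subject to $\|z\|_2^2\le0$ on $[-1,0]^n$. For $n=1$, this is the counterexample of [11], in which relaxed optimal values converge only at first order. No Lagrange multiplier exists for the problem. However, $V_{v^*}(z)\ge\|z\|_2^2$, so Corollary 2(c) gives $O(\log(1/\epsilon))$ nodes for every second-order scheme and every fixed $n$.

## 6. Conclusions and Future Work

Whenever the functions of an NLP have second-order convex relaxations, five linearization points per node on slightly enlarged boxes recover the standard node bound, up to constants independent of the tolerance. Neither differentiability nor a constraint qualification is needed, and the LPs have bounded size. In this generality, a bounded budget succeeds only if the points are chosen using information from other nodes.

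It remains open whether the budget can be lowered to one point per node, whether the enlargement of boxes can be avoided, and whether linearizing at solutions of the inherited LP has a similar guarantee. A computational study with inexpensive substitutes for the centroid would also be useful.

## References

1. Horst, R.; Tuy, H. *Global Optimization: Deterministic Approaches*; Springer: Berlin, Germany, 1993.
2. McCormick, G.P. Computability of global solutions to factorable nonconvex programs: Part I. *Math. Program.* **1976**, *10*, 147–175.
3. Adjiman, C.S.; Dallwig, S.; Floudas, C.A.; Neumaier, A. A global optimization method, αBB, for general twice-differentiable constrained NLPs: I. *Comput. Chem. Eng.* **1998**, *22*, 1137–1158.
4. Du, K.; Kearfott, R.B. The cluster problem in multivariate global optimization. *J. Glob. Optim.* **1994**, *5*, 253–265.
5. Wechsung, A.; Schaber, S.D.; Barton, P.I. The cluster problem revisited. *J. Glob. Optim.* **2014**, *58*, 429–438.
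6. Kannan, R.; Barton, P.I. The cluster problem in constrained global optimization. *J. Glob. Optim.* **2017**, *69*, 629–676.
7. Bompadre, A.; Mitsos, A. Convergence rate of McCormick relaxations. *J. Glob. Optim.* **2012**, *52*, 1–28.
8. Tawarmalani, M.; Sahinidis, N.V. A polyhedral branch-and-cut approach to global optimization. *Math. Program.* **2005**, *103*, 225–249.
9. Najman, J.; Bongartz, D.; Mitsos, A. Linearization of McCormick relaxations and hybridization with the auxiliary variable method. *J. Glob. Optim.* **2021**, *80*, 731–756.
10. Khan, K.A. Subtangent-based approaches for dynamic set propagation. In Proceedings of the 57th IEEE Conference on Decision and Control, Miami Beach, FL, USA, 2018.
11. Cao, H.; Song, Y.; Khan, K.A. Convergence of subtangent-based relaxations of nonlinear programs. *Processes* **2019**, *7*, 221.
12. Drusvyatskiy, D.; Paquette, C. Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.* **2019**, *178*, 503–558.
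13. Grünbaum, B. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pac. J. Math.* **1960**, *10*, 1257–1261.
14. Rote, G. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* **1992**, *48*, 337–361.
15. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
16. Davis, D.; Jiang, L. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. *arXiv* **2022**, arXiv:2205.00064.
17. Zhang, Z.; Sra, S. Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. *arXiv* **2025**, arXiv:2507.19465.
18. Levin, A.Y. On an algorithm for the minimization of convex functions. *Sov. Math. Dokl.* **1965**, *6*, 286–290.
19. Newman, D.J. Location of the maximum on unimodal surfaces. *J. ACM* **1965**, *12*, 395–398.
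20. Grötschel, M.; Lovász, L.; Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*; Springer: Berlin, Germany, 1988.
21. Betke, U.; Henk, M. Approximating the volume of convex bodies. *Discrete Comput. Geom.* **1993**, *10*, 15–21.
22. Rademacher, L. Approximating the centroid is hard. In Proceedings of the 23rd Annual Symposium on Computational Geometry, Gyeongju, Korea, 2007.
23. Bertsimas, D.; Vempala, S. Solving convex programs by random walks. *J. ACM* **2004**, *51*, 540–556.
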